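\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cball}{\overline{\mathbb B}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
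\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{\Large\bfseries Exact Location of $\omega$-Limit Sets and Sharp Convergence Rates for Differential Inclusions Governed by Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the long-time behavior of $\dot x\in-A(x)$, where $A$ is any maximally monotone operator on $\R^n$ with a zero, is governed by a static system of three inclusions. The solutions of this system determine the union of the $\omega$-limit sets exactly. Its error bound gives upper and lower estimates for the speed of convergence to equilibria, which match up to constants depending only on $n$. This is a nonlinear Gearhart--Pr\"uss theorem. For semialgebraic operators with rational data, we deduce that every bounded solution approaches its $\omega$-limit set at a polynomial rate, that these sets are computable, and that asymptotic stability is decidable, with a rational and computable optimal exponent. No potential, cocoercivity, or Lyapunov pair is required. In contrast, an arbitrarily small linear perturbation makes asymptotic stability undecidable, even for continuous piecewise linear operators.
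\end{abstract}

\section{Introduction}

In a recent article, Dao, Saoud, and Th\'era \cite{DST} studied the position of the $\omega$-limit sets of
\begin{equation}\label{eq:DI}
\dot x(t)\in f(x(t))-A(x(t)),\qquad x(0)=x_0\in\cl(\dom A),
\end{equation}
where $A:\R^n\rightrightarrows\R^n$ is maximally monotone and $f$ is Lipschitz. Following \cite{AE,DKV}, they enclose these sets by means of lower semicontinuous Lyapunov pairs; see also \cite{STD}. Their reason for seeking enclosures is that the sets themselves are hard to compute, except for linear systems, which were treated by Hainry \cite{Hainry}. An enclosure, however, depends on the pair that one manages to find, and it says nothing about speed. Our aim is to determine when the $\omega$-limit sets, and the rate at which they are approached, can be obtained from the data alone.

\subsection{Some background on monotone dynamics}

If $A-f$ is monotone, then it is maximally monotone, and we may absorb $f$ into $A$. This leads to
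\begin{equation}\label{eq:M}
\dot x(t)\in-A(x(t)),\qquad x(0)=x_0\in\cl(\dom A).
\end{equation}
Subgradient flows, passive circuits with diodes, and the primal-dual dynamics of convex optimization are of this form. Bounded subgradient trajectories converge \cite{Bruck}, but other solutions of \eqref{eq:M} may oscillate forever. Dafermos and Slemrod \cite{DS} proved that the motion on an $\omega$-limit set is isometric and affine. For saddle-point dynamics of $C^2$ functions, Holding and Lestas \cite{HL} identified the linear equations satisfied by the limiting solutions.

Rates of convergence are well understood in two situations. In the first, $A$ is a subdifferential or is cocoercive. A {\L}ojasiewicz inequality or an error bound for $A$ then yields a rate, and semialgebraic data give polynomial rates \cite{BDL,BLT,CET}; see \cite{FP} for a recent general framework. In the second, $A$ is linear. The decay is then governed by $\|(i\nu+A)^{-1}\|$, $\nu\in\R$, by the theorem of Gearhart and Pr\"uss \cite{Gearhart,Pruss} and its quantitative versions \cite{BT,Wei}.

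Neither theory applies to a general monotone operator. For instance, $A(w)=iw+|w|^{2k}w$ on $\mathbb C$ satisfies the linear error bound $|A(w)|\ge|w|$, and yet its solutions decay only like $t^{-1/(2k)}$. Moreover, $(i\nu+A)^{-1}$ has no evident meaning for a nonlinear operator on $\R^n$. This obstacle is noted in \cite{CCM}, where a criterion for polynomial decay is based on the real resolvent instead.

\subsection{Motivation}

We propose to replace the resolvent on the imaginary axis by the system
\begin{equation}\label{eq:three}
e_j\in A(p_j)+\mu\,(p_{j+1}-p_{j-1}),\qquad j\in\Z/3\Z,
\end{equation}
for three points $p_0,p_1,p_2\in\R^n$ and a parameter $\mu\ge0$. This is a three-point collocation of the method of harmonic balance (see \cite{Khalil}), which in general is only an approximation. For monotone operators, we prove that it gives the correct answer.
\begin{enumerate}
\item The solutions of \eqref{eq:three} with $e_j=0$ determine the union of all $\omega$-limit sets (Theorem~\ref{thm:loc}).
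\item Let $\rho(r)$ be the least residual in \eqref{eq:three} among triples at distance at least $r$ from the equilibria. The slowest solutions at distance $r$ from the equilibria approach them at mean speed $\rho(r)$, up to dimensional constants in the distance and in the speed (Theorem~\ref{thm:rate}). This is our main result. It holds for every maximally monotone operator with a zero.
\item If $A$ is semialgebraic with rational data, then the $\omega$-limit sets are computable and asymptotic stability is decidable (Theorem~\ref{thm:comp}). When all solutions converge, the optimal exponent is rational and computable (Theorem~\ref{thm:exp}). Even when they oscillate, they approach their $\omega$-limit sets at a polynomial rate (Theorem~\ref{thm:poly}).
\item Monotonicity of $A-f$ cannot be dropped. For $f(x)=\varepsilon x$ with any rational $\varepsilon>0$, asymptotic stability of \eqref{eq:DI} is undecidable for continuous piecewise linear $A$ (Theorem~\ref{thm:und}).
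\end{enumerate}
Statement (i) builds on \cite{DS}. Statement (iii) carries the {\L}ojasiewicz theory from subgradient flows to arbitrary monotone flows, and gives a nonlinear counterpart of \cite{Hainry}. Concerning (iv), global stability questions for saturated linear systems are undecidable by \cite{BBKT}, and undecidability for polynomial vector fields was recently proved in \cite{Korda,SLL}. Our vector fields are continuous and linear on finitely many cones, so the obstruction is already local.

\subsection{Content of the paper}

Section~\ref{sec:pre} collects known facts. Sections~\ref{sec:loc} and~\ref{sec:rate} treat the exact and the approximate solutions of \eqref{eq:three}. Semialgebraic operators are studied in Section~\ref{sec:semi}, and linear perturbations in Section~\ref{sec:und}.

\section{Preliminaries from monotone operator theory and real algebraic geometry}\label{sec:pre}

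We write $d(x,S)$ for the distance to a set $S$, $P_S$ for the projection onto $S$, $\ri S$ for its relative interior, $N_S$ for its normal cone, and $\cball(x;r)$ for a closed ball.

\subsection{Maximally monotone operators}

Let $A$ be maximally monotone, and set $D:=\cl(\dom A)$ and $Z:=A^{-1}(0)$. The following facts can be found in \cite{BC,Brezis,RW}. The sets $D$ and $Z$ are closed and convex, and $\ri D\subseteq\dom A$. If $C$ is closed and convex and $\ri C$ meets $\ri D$, then $A+N_C$ is maximally monotone and the closure of its domain is $D\cap C$.

The resolvents $J_{\lambda A}:=(\Id+\lambda A)^{-1}$, $\lambda>0$, are nonexpansive on $\R^n$. Let $v\in A(p)$ and $Z\ne\varnothing$. Then $\lambda\mapsto J_{\lambda A}(p)$ is a continuous path from $p$ (as $\lambda\to0$) to $P_Z(p)$ (as $\lambda\to+\infty$), along which
\begin{equation}\label{eq:path}
d\big(0,A(J_{\lambda A}(p))\big)\le\|v\|.
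\end{equation}

If $v\in A(x_0)$, then \eqref{eq:M} has a unique solution $x(\cdot;x_0)$. It is $\|v\|$-Lipschitz and, by \cite{CL},
\begin{equation}\label{eq:CL}
\|x(t;x_0)-(J_{(t/m)A})^m(x_0)\|\le 2t\|v\|/\sqrt m .
\end{equation}
The maps $S(t):x_0\mapsto x(t;x_0)$ extend to a continuous semigroup of nonexpansive maps of $D$, and all its orbits will be called solutions. They are bounded if and only if $Z\neq\varnothing$, and they satisfy
\begin{equation}\label{eq:int}
\tfrac12\|x(t)-p\|^2-\tfrac12\|x(s)-p\|^2+\int_s^t\ip{x(\tau)-p}{v}\,d\tau\le0\qquad(v\in A(p),\ s\le t).
\end{equation}
A closed ball $B$ centered at a point of $Z$ is invariant. Replacing $A$ by $A+N_B$ therefore only restricts the semigroup to $D\cap B$.

Let $\omega(x_0)$ be the set of cluster points of $x(t;x_0)$ as $t\to+\infty$, and let $\Omega:=\bigcup_{x_0\in D}\omega(x_0)$. The next result is a finite-dimensional form of \cite{DS}. We include its short proof.

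\begin{proposition}\label{prop:DS}
Suppose that $0\in Z$, and let $E:=\spn\Omega$. Then $\Omega$ is closed and convex, and $Z$ meets $\ri\Omega$. There are a skew-symmetric linear map $L:E\to E$ and a nonexpansive retraction $\Pi:D\to\Omega$ commuting with the semigroup such that $S(t)=e^{tL}$ on $\Omega$ and
\begin{equation}\label{eq:phase}
\|x(t;x_0)-e^{tL}\Pi(x_0)\|\le2\,d(x(t;x_0),\Omega)\downarrow0 .
\end{equation}
If $\Gamma$ is the compact group $\cl\{e^{tL}:t\in\R\}$, then $\omega(x_0)=\Gamma\,\Pi(x_0)$ and
\begin{equation}\label{eq:Omega}
\Omega=\{a\in E:\ -Lga\in A(ga)\text{ for all }g\in\Gamma\}.
\end{equation}
\end{proposition}

\begin{proof}
By the Arzel\`a--Ascoli theorem, there are times $s_k$ with $t_k:=s_{k+1}-s_k\to+\infty$ such that $S(s_k)\to Q$ and, along a subsequence, $S(t_k)\to\Pi$ locally uniformly. The maps $Q$, $\Pi$, and $S(t)$ commute, and $Q\Pi=Q$. Hence the nonincreasing function $\|S(t)\Pi(x_0)-S(t)x_0\|$ tends to $0$. Taking $t=t_k$ gives $\Pi^2=\Pi$.

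The fixed point set $\Omega'$ of $\Pi$ is closed, convex, and invariant, and it contains $Z$. The distance between two solutions in $\Omega'$ is nonincreasing and tends to its initial value along $t_k$, so it is constant. Thus $S(t)$ preserves inner products on $\Omega'$ and extends to a continuous semigroup $e^{tL}$ of orthogonal maps of $\spn\Omega'$. It follows that $\omega(x_0)=\Gamma\,\Pi(x_0)$ and $\Omega'=\Omega$. Also \eqref{eq:phase} holds, because $\|x-\Pi(x)\|\le 2d(x,\Omega)$ on $D$. For $a\in\ri\Omega$, the barycenter of $\Gamma a$ belongs to $Z\cap\ri\Omega$.

Finally, let $a\in\Omega$. Differentiating \eqref{eq:int} gives $\ip{a-p}{-La-v}\ge0$ whenever $v\in A(p)$, so $-La\in A(a)$ by maximality. Conversely, if $a$ lies in the right-hand side of \eqref{eq:Omega}, then $e^{tL}a$ is a solution and $a\in\omega(a)$.
\end{proof}

By Dini's theorem, the convergence in \eqref{eq:phase} is uniform on bounded subsets of $D$.

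\subsection{Semialgebraic sets}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. It has \emph{rational data} if the polynomials have rational coefficients. The same terms apply to maps and operators through their graphs. We use three facts \cite{BPR,BCR}.
\begin{enumerate}
\item A set defined from semialgebraic sets by a first-order formula is semialgebraic. For rational data, one can compute a description of it, decide whether it is empty, and otherwise compute one of its points with algebraic coordinates (Tarski--Seidenberg).
\item A positive semialgebraic function on $(0,r_0)$ is asymptotic to $cr^\alpha$ as $r\to0$, for some $c>0$ and $\alpha\in\mathbb Q$.
\item If $\Psi\ge0$ is continuous and semialgebraic on a compact set and vanishes somewhere, then $d(\cdot,\Psi^{-1}(0))\le C\Psi^\beta$ on that set, for some $C,\beta>0$ ({\L}ojasiewicz).
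\end{enumerate}

\section{Location via triangles}\label{sec:loc}

\textbf{Blanket assumptions.} In Sections~\ref{sec:loc}--\ref{sec:semi}, $A$ is maximally monotone and $Z\neq\varnothing$. After a translation, $0\in Z$.

\medskip
On triples $\bp=(p_j)_{j\in\Z/3\Z}$ of points of $\R^n$ we use the inner product $\ip{\bp}{\bq}:=\frac13\sum_j\ip{p_j}{q_j}$, and we identify a point with a constant triple. The map $(\Delta\bp)_j:=p_{j+1}-p_{j-1}$ is skew-symmetric and vanishes on constant triples. Hence
\[
\bA_\mu(\bp):=\big(A(p_0)\times A(p_1)\times A(p_2)\big)+\mu\Delta\bp\qquad(\mu\ge0)
\]
is maximally monotone, every $z\in Z$ is a zero of $\bA_\mu$, and \eqref{eq:three} reads $\be\in\bA_\mu(\bp)$.

To pass from triples to curves, we use the Fej\'er kernel of degree one:
\[
\kappa_j(\theta):=1+\cos(\theta-2\pi j/3),\qquad \bp[\theta]:=\frac13\sum_j\kappa_j(\theta)p_j .
\]
We have $0\le\kappa_j\le2$, $\sum_j\kappa_j=3$, $\sum_j\kappa_j^2=9/2$, and $\sqrt3\,\kappa_j'=\kappa_{j-1}-\kappa_{j+1}$. Therefore
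\begin{equation}\label{eq:ell}
\|\bp[\theta]\|\le\tfrac54\|\bp\|,\qquad \sqrt3\,\frac{d}{d\theta}\bp[\theta]=(\Delta\bp)[\theta],\qquad \bp[\pi+2\pi j/3]=\tfrac12(p_{j-1}+p_{j+1}).
\end{equation}
Thus $\bp[\cdot]$ is the ellipse inscribed in the triangle $p_0p_1p_2$ through the midpoints of its sides. The following inequality is our basic tool.

\begin{lemma}\label{lem:key}
Let $z\in Z$, $\be\in\bA_\mu(\bp)$, and $\bv:=\be-\mu\Delta\bp$. Let $\theta(t):=\theta_0+\sqrt3\mu t$ and $y(t):=\bp[\theta(t)]$. For a solution $x$ of \eqref{eq:M}, set
\[
V(t):=\tfrac12\|x(t)-z\|^2-\ip{x(t)-z}{y(t)-z}=\tfrac12\|x(t)-y(t)\|^2-\tfrac12\|y(t)-z\|^2 .
\]
Then, for all $T\ge0$,
\begin{align}
V(T)-V(0)&\le\int_0^T\frac13\sum_j\kappa_j(\theta(t))\big(\ip{p_j-z}{v_j}-\ip{x(t)-z}{e_j}\big)\,dt\label{eq:key1}\\
&\le2T\|\be\|\big(\|\bp-z\|+\|x(0)-z\|\big).\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
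We may assume that $z=0$ and, by density, that $x(0)\in\dom A$. Since $v_j\in A(p_j)$, we have $\ip{x-p_j}{\dot x+v_j}\le0$ almost everywhere. Averaging with the weights $\kappa_j(\theta(t))/3$ gives
\[
\ip{x-y}{\dot x}+\ip{x}{\bv[\theta]}\le\frac13\sum_j\kappa_j(\theta)\ip{p_j}{v_j}.
\]
By \eqref{eq:ell}, $\bv[\theta]=\be[\theta]-\dot y$. The left-hand side is thus $\dot V+\ip{x}{\be[\theta]}$, which proves \eqref{eq:key1}. The numbers $\ip{p_j}{v_j}$ are nonnegative because $0\in A(0)$, and their mean is $\ip{\bp}{\bv}=\ip{\bp}{\be}$. Now \eqref{eq:key2} follows from $\kappa_j\le2$, $\|x(t)\|\le\|x(0)\|$, and \eqref{eq:ell}.
\end{proof}

Formula \eqref{eq:Omega} involves $E$ and $L$, which were defined through the unknown solutions. We now obtain them from the data.

\begin{theorem}\label{thm:loc}
Let $\mathcal G:=\{(p_0,\mu(p_1-p_2)):\ \mu\ge0,\ 0\in\bA_\mu(\bp)\}$. Then the graph of $L:E\to E$ is $\spn\mathcal G$. In particular, all solutions of \eqref{eq:M} converge if and only if, for every $\mu>0$, all zeros of $\bA_\mu$ are constant triples.
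\end{theorem}

\begin{proof}
Let $0\in\bA_\mu(\bp)$. If $\mu=0$, then $p_0\in Z$ and $Lp_0=0$. If $\mu>0$, apply \eqref{eq:key2} with $z=0$, with $\theta_0$ maximizing $\|\bp[\theta]\|$, and with $x(0)=y(0)\in D$. This gives
\[
\|x(t)-y(t)\|^2\le\|y(t)\|^2-\|y(0)\|^2\le0 .
\]
So $y$ is a periodic solution. It lies in $\Omega$ and satisfies $\dot y=Ly$, that is, $(\bp[\theta],\mu(\Delta\bp)[\theta])\in\gph L$ for all $\theta$. A vertex of a triangle is the sum of the two adjacent midpoints minus the opposite one. Hence $\mathcal G\subseteq\gph L$ by \eqref{eq:ell}.

Conversely, take $z\in Z\cap\ri\Omega$, so that $(z,0)\in\mathcal G$. The space $E$ is the sum of $\ker L$ and of planes in which $e^{tL}$ rotates with some angular speed $\nu>0$. If $u\in\ker L$ is small, then $z+u\in Z$. If $u$ is a small vector in one of the planes, then $p_j:=z+e^{2\pi jL/(3\nu)}u$ belongs to $\Omega$, and $\mu(\Delta\bp)_j=Lp_j\in-A(p_j)$ for $\mu=\nu/\sqrt3$. In both cases $(z+u,Lu)\in\mathcal G$, so $\mathcal G$ spans $\gph L$.

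Finally, all solutions converge if and only if $L=0$, and the zeros of $\bA_\mu$ are invariant under cyclic shifts of the indices.
\end{proof}

\section{Rates via approximate triangles}\label{sec:rate}

For a solution $x$, we write $\delta(t):=d(x(t),Z)$. This function is continuous and nonincreasing. If $x(t)$ converges to $x_\infty$, then $\delta(t)\le\|x(t)-x_\infty\|\le2\delta(t)$.

\begin{definition}
The \emph{harmonic modulus} of $A$ is the nondecreasing function
\[
\rho(r):=\inf\{\|\be\|:\ \mu\ge0,\ \be\in\bA_\mu(\bp),\ d(\bp,Z^3)\ge r\}\in[0,+\infty]\qquad(r>0).
\]
\end{definition}

\begin{remark}\label{rem:equal}
The infimum does not change if we require $d(\bp,Z^3)=r$. Indeed, follow the resolvent path of $\bA_\mu$ from $\bp$ to a zero of $\bA_\mu$, and then the segment of zeros from there to the origin. By \eqref{eq:path} the least residual never exceeds $\|\be\|$, and the distance to $Z^3$ takes the value $r$ on the way.
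\end{remark}

We can now state the main theorem, with the conventions $1/0=+\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:rate}
Let $c_n:=40n$.
\begin{enumerate}
\item For every solution of \eqref{eq:M} and every $t$ with $\delta(t)>0$,
\[
t\le6c_n^4\int_{\delta(t)/(2c_n)}^{\delta(0)/c_n}\frac{ds}{\rho(s)} .
\]
\item If $r,t>0$ and $600\,t\rho(r)<r$, then some solution satisfies $\delta(0)\le2r$ and $\delta(t)\ge r/600$.
\end{enumerate}
\end{theorem}

\begin{remark}
The eigenvalues of $\Delta$ are $0$ and $\pm i\sqrt3$. If $A$ is an invertible matrix, it follows that
\[
\rho(r)=r\Big/\sup_{\nu\in\R}\|(i\nu+A)^{-1}\| .
\]
Theorem~\ref{thm:rate} is then the quantitative Gearhart--Pr\"uss theorem, up to the constants, which we have not optimized.
\end{remark}

For (i), we must show that a slowly decaying solution keeps a definite frequency during an arbitrarily long time. The next lemma does this by a correlation argument in the spirit of Wiener's lemma on atoms of measures. We write $\widehat w(k):=\frac1T\int_0^Tw(t)e^{-2\pi ikt/T}dt$.

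\begin{lemma}\label{lem:fourier}
Let $0<\varepsilon\le1/(8n)$, and let $w:[0,T]\to\R^n$ be continuous with $1-\varepsilon\le\|w\|^2\le1$. Suppose that $\|w(t+h)-w(s+h)\|\le\|w(t)-w(s)\|$ whenever $h\ge0$ and both sides are defined. Then $m:=\max_{k\in\Z}\|\widehat w(k)\|\ge1/(12n)$.
\end{lemma}

\begin{proof}
Rescale time so that $T=3$, extend $w$ periodically, and set
\[
K(s,t):=\ip{w(s)}{w(t)},\qquad R(h):=\int_1^2K(\tau,\tau+h)\,d\tau .
\]
By polarization, $K(s+h,t+h)\ge K(s,t)-\varepsilon$ for $h\ge0$, as long as all arguments lie in $[0,3]$. Hence $R(t-s)\ge K(s,t)-\varepsilon$ for $s,t\in[0,1]$. Since $|K|\le1$, we get on $[0,1]^2$
\begin{equation}\label{eq:KR}
\tfrac12\big(K(s,t)+K(s,t)^2\big)\le\max\{K(s,t),0\}\le|R(t-s)|+\varepsilon .
\end{equation}
We integrate this over $[0,1]^2$. With $M:=\int_0^1ww^\top dt$, we have
\[
\iint K=\Big\|\int_0^1w\Big\|^2\ge0,\qquad \iint K^2=\operatorname{tr}(M^2)\ge\frac{(\operatorname{tr}M)^2}{n}\ge\frac{(1-\varepsilon)^2}{n}.
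\]
Let $w_1$ be equal to $w$ on $[1,2]$ and to $0$ on the rest of $[0,3]$. Then $|\widehat R(k)|\le3m\|\widehat w_1(k)\|$ and $\sum_k\|\widehat w_1(k)\|^2\le1/3$. Parseval's identity gives $\int_0^3R^2\le9m^2$, so that $\int_0^1|R(t-s)|\,dt\le3m$ for every $s$. Therefore \eqref{eq:KR} yields
\[
3m\ge\frac{(1-\varepsilon)^2}{2n}-\varepsilon\ge\frac{49}{128n}-\frac1{8n}>\frac1{4n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Steps 1--3 prove (i), and Steps 4 and 5 prove (ii). Let $\varepsilon:=c_n^{-2}$. We first show that, for any solution and any $T>0$,
\begin{equation}\label{eq:claim}
\delta(0)=r>0\ \text{ and }\ \delta(T)^2\ge(1-\varepsilon)r^2\quad\Longrightarrow\quad\rho(r/c_n)\le3c_nr/T .
\end{equation}

\emph{Step 1.} We construct a triple far from $Z^3$. Move the origin to $P_Z(x(0))$. On $[0,T]$ we then have
\begin{equation}\label{eq:shell}
(1-\varepsilon)r^2\le\delta(t)^2\le\|x(t)\|^2\le r^2 .
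\end{equation}
The semigroup is nonexpansive, so Lemma~\ref{lem:fourier} applies to $x/r$. Since $x$ is real, there is $k\ge1$ with $\|\widehat x(0)\|^2+\|\widehat x(k)\|^2\ge r^2/(12n)^2$. Define $\mu$ by $\sqrt3\mu=2\pi k/T$, let $\theta(t):=\sqrt3\mu t$, and set
\[
q_j:=\frac1T\int_0^T\kappa_j(\theta(t))\,x(t)\,dt=\widehat x(0)+\operatorname{Re}\big(e^{2\pi ij/3}\,\widehat x(k)\big).
\]
Each $q_j$ is an average of $x$ with respect to a probability measure, so $\|\bq\|\le r$. Moreover,
\[
\|\bq\|^2=\|\widehat x(0)\|^2+\tfrac12\|\widehat x(k)\|^2\ge\frac{r^2}{288n^2}.
\]
For $z\in Z$, \eqref{eq:shell} gives $\|x(t)-z\|^2-\|x(t)\|^2\ge-\varepsilon r^2$. The left-hand side is affine in $x(t)$, so the same inequality holds with $q_j$ in place of $x(t)$. Consequently,
\begin{equation}\label{eq:far}
d(\bq,Z^3)^2\ge\|\bq\|^2-\varepsilon r^2\ge\Big(\frac1{288}-\frac1{1600}\Big)\frac{r^2}{n^2}\ge\Big(\frac{2r}{c_n}\Big)^2 .
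\end{equation}

\emph{Step 2.} We move $\bq$ to a nearby triple with small residual. Set
\[
\lambda:=\frac{T}{3c_n^2},\qquad \bp:=(\Id+\lambda\bA_\mu)^{-1}(\bq),\qquad \be:=\frac{\bq-\bp}{\lambda}\in\bA_\mu(\bp).
\]
Since $0\in\bA_\mu(0)$, we have $\|\bp\|\le\|\bq\|\le r$. Apply \eqref{eq:key1} with $z=0$ and $\theta_0=0$. Its right-hand side equals
\[
T\ip{\bp}{\bv}-T\ip{\bq}{\be}=T\ip{\bp-\bq}{\be}=-T\lambda\|\be\|^2 .
\]
As $y(T)=y(0)$ and $\|y(0)\|\le\frac54r$, its left-hand side is
\[
\tfrac12\big(\|x(T)\|^2-\|x(0)\|^2\big)-\ip{x(T)-x(0)}{y(0)}\ge-3r^2 .
\]
Hence $\|\be\|\le3c_nr/T$ and $\|\bq-\bp\|=\lambda\|\be\|\le r/c_n$. By \eqref{eq:far}, $d(\bp,Z^3)\ge r/c_n$, which proves \eqref{eq:claim}.

\emph{Step 3.} Let $r_k:=(1-\varepsilon)^{k/2}\delta(0)$, and choose $N$ with $r_{N+1}<\delta(t)\le r_N$. For $k\le N$, let $t_k$ be the first time at which $\delta=r_k$, and put $t_{N+1}:=t$. We have $r_k\le2c_n^2(r_k-r_{k+1})$. By \eqref{eq:claim} and the monotonicity of $\rho$,
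\[
t_{k+1}-t_k\le\frac{3c_nr_k}{\rho(r_k/c_n)}\le6c_n^4\int_{r_{k+1}/c_n}^{r_k/c_n}\frac{ds}{\rho(s)}\qquad(0\le k\le N).
\]
Summing these inequalities and using $r_{N+1}\ge\delta(t)/2$, we obtain (i).

\emph{Step 4.} Assume that $600\,t\rho(r)<r$. By Remark~\ref{rem:equal}, there are $\mu\ge0$ and $\be\in\bA_\mu(\bp)$ with $d(\bp,Z^3)=r$ and $t\|\be\|\le r/600$. Every point of the triangle $p_0p_1p_2$ lies in $D$, within distance $\sqrt3\,r$ of $Z$. We will choose $x(0)$ in this triangle. Set
\[
\bv:=\be-\mu\Delta\bp,\qquad \ell:=\|\Delta\bp\|,\qquad h:=\max_\theta d(\bp[\theta],Z).
\]
Suppose first that $\ell>8h$. The sides $s_j:=p_j-p_{j-1}$ satisfy $\|\bs\|=\ell$ and $\ip{\Delta\bp}{\bs}=\ell^2/2$. By \eqref{eq:ell}, there is $z_j\in Z$ within distance $h$ of $\frac12(p_j+p_{j-1})$. Monotonicity gives
\[
0\le\ip{v_j}{p_j-z_j}\le\tfrac12\ip{v_j}{s_j}+h\|v_j\| .
\]
Averaging over $j$, we find
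\[
0\le\tfrac12\ell\|\be\|-\tfrac14\mu\ell^2+\tfrac18\ell\,(\|\be\|+\mu\ell).
\]
Hence $\mu\ell\le5\|\be\|$ and $\|\bv\|\le6\|\be\|$. Start at a vertex $p_j$ with $d(p_j,Z)\ge r$. The solution has speed at most $\|v_j\|\le11\|\be\|$, so $\delta(t)\ge r-11t\|\be\|\ge r/600$.

\emph{Step 5.} Suppose now that $\ell\le8h$. Start at a point $x_0=\bp[\theta_0]$ with $d(x_0,Z)=h$. By convexity, $\|\bp-x_0\|\le\max_j\|\bp-p_j\|\le\ell\le8h$, and therefore $r\le9h$. Let $z:=P_Z(x(t))$ and $a:=\|x_0-z\|\ge h>0$. Then $\|\bp-z\|\le9a$ and, by \eqref{eq:ell}, $\|y(t)-z\|\le12a$. Inequality \eqref{eq:key2} for this $z$ gives
\[
\tfrac12a^2-12a\,\delta(t)\le V(t)-V(0)\le20\,at\|\be\| .
\]
Thus $12\,\delta(t)\ge r/18-r/30=r/45$, and again $\delta(t)\ge r/600$.
\end{proof}

\begin{corollary}\label{cor:tri}
Let $\alpha\ge0$. There is $c>0$ such that $\rho(r)\ge cr^\alpha$ for all small $r$ if and only if there are $C,r_0>0$ such that every solution with $\delta(0)\le r_0$ satisfies
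\begin{equation}\label{eq:tri}
\begin{cases}
\delta(t)=0\ \text{ for all }t\ge C\delta(0)^{1-\alpha}&\text{if }\alpha<1,\\
\delta(t)\le C\delta(0)e^{-t/C}\ \text{ for all }t>0&\text{if }\alpha=1,\\
\delta(t)\le Ct^{-1/(\alpha-1)}\ \text{ for all }t>0&\text{if }\alpha>1.
\end{cases}
\end{equation}
If $\alpha>1$ and $\rho(r)=O(r^\alpha)$ as $r\to0$, then there is $c'>0$ such that, for all large $t$, some solution with $\delta(0)\le r_0$ has $\delta(t)\ge c't^{-1/(\alpha-1)}$.
\end{corollary}

\begin{proof}
If $\rho(r)\ge cr^\alpha$, evaluate the integral in Theorem~\ref{thm:rate}(i). Conversely, \eqref{eq:tri} provides $C'$ such that, for small $r$, every solution with $\delta(0)\le2r$ has $\delta(C'r^{1-\alpha})<r/600$. By Theorem~\ref{thm:rate}(ii), $\rho(r)\ge r^\alpha/(600C')$. For the last assertion, apply Theorem~\ref{thm:rate}(ii) with $r$ a small multiple of $t^{-1/(\alpha-1)}$.
\end{proof}

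\begin{example}[A lossless network with one diode]
Let $M$ be an invertible skew-symmetric matrix, and let $b\in\R^n$ be orthogonal to none of its complex eigenvectors. For $\alpha>1$, consider
\[
A(x):=-Mx+\max\{\ip{b}{x},0\}^\alpha\,b .
\]
Here $Z=\{0\}$. Let $\be=\bA_\mu(\bp)$ with $\|\bp\|=r\le1$, and set $s_j:=\ip{b}{p_j}$ and $\mathbf m:=\mu\Delta\bp-M\bp$. By compactness, $\|u\|\le C(\|(i\nu-M)u\|+|b^\top u|)$ for all $u\in\mathbb C^n$ and $\nu\in\R$. Diagonalizing $\Delta$ gives $r\le C(\|\mathbf m\|+\|\bs\|)$. Since $\sum_jm_j=-M\sum_jp_j$, we also have $|\sum_js_j|\le C\|\mathbf m\|$, so that $\bs$ may be replaced by its positive part $\bs^+$. Thus
\[
r\le C(\|\be\|+\|\bs^+\|),\qquad \|\bs^+\|^{\alpha+1}\le\ip{\be}{\bp}\le r\|\be\| ,
\]
and $\rho(r)\ge cr^\alpha$. Equilateral triangles in a rotation plane of $M$ have $\mathbf m=0$ for a suitable $\mu$, so $\rho(r)\le Cr^\alpha$. The worst-case decay is therefore exactly of order $t^{-1/(\alpha-1)}$. For the Child--Langmuir law $\alpha=3/2$ of a vacuum diode, it is $t^{-2}$.
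\end{example}

\section{Location and rates for semialgebraic operators}\label{sec:semi}

Let $\nu=(\nu_1,\dots,\nu_d)$ be a basis of the additive group generated by the imaginary parts of the eigenvalues of $L$. Then $e^{tL}=\gamma(t\nu)$, where $\gamma$ is a trigonometric polynomial on $(\R/2\pi\Z)^d$ whose coefficients are the spectral projections of $L$. By Kronecker's theorem, $\Gamma$ is the image of $\gamma$, so it is semialgebraic. If $A$ is semialgebraic, then so is $\Omega$, by \eqref{eq:Omega}.

\begin{theorem}\label{thm:comp}
Let $A$ be semialgebraic with rational data. From a description of $A$, one can
\begin{enumerate}
\item compute $E$, $L$, and semialgebraic descriptions of $\Gamma$ and $\Omega$;
\item decide whether all solutions converge, and whether \eqref{eq:M} has an asymptotically stable equilibrium;
\item compute $\omega(x_0)$ to any prescribed accuracy in the Hausdorff distance, for every $x_0\in D$ with algebraic coordinates.
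\end{enumerate}
\end{theorem}

\begin{proof}
(i) One can compute an algebraic point of $Z$ and take it as the origin. By Theorem~\ref{thm:loc}, $\gph L$ is defined by a first-order formula, so one can compute an algebraic basis of it. The eigenvalues and spectral projections of $L$ are then algebraic and computable. A basis $\nu$ is found by integer linear algebra in a number field containing the imaginary parts of the eigenvalues. This gives $\gamma$ and $\Gamma$, and \eqref{eq:Omega} gives $\Omega$.

(ii) All solutions converge if and only if $L=0$. The set $\Omega$ is convex, and its solutions stay at a constant distance from each equilibrium. So there is an asymptotically stable equilibrium if and only if $E=\{0\}$.

(iii) The map $x_0\mapsto\omega(x_0)=\Gamma\,\Pi(x_0)$ is nonexpansive for the Hausdorff distance, so we may assume that $x_0\in\dom A$. Given $\eta>0$, use \eqref{eq:CL} to compute algebraic points $x_k$ with $\|x_k-x(k;x_0)\|\le\eta$, for $k=1,2,\dots$, until $d(x_k,\Omega)\le2\eta$. The search ends by \eqref{eq:phase}. For $a:=P_\Omega(x_k)$, the set $\Gamma a=\omega(a)$ is within $3\eta$ of $\omega(x(k;x_0))=\omega(x_0)$.
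\end{proof}

\begin{theorem}\label{thm:exp}
Let $A$ be semialgebraic, with $Z$ bounded and $Z\neq D$, and suppose that all solutions converge. Then there is a least $\alpha\ge0$ for which \eqref{eq:tri} holds. It is rational, and it is computable if $A$ has rational data. If $\alpha>1$, the worst-case decay is exactly of order $t^{-1/(\alpha-1)}$.
\end{theorem}

\begin{proof}
Here $\Omega=Z$, and $\delta(t)\to0$ uniformly on bounded sets of initial points. By Theorem~\ref{thm:rate}(ii), $\rho(r)>0$ for all $r>0$. A constant triple in $\dom A\setminus Z$ shows that $\rho$ is finite near $0$. Since $\rho$ is semialgebraic and nondecreasing, $\rho(r)\sim cr^\alpha$ with $c>0$ and $\alpha\ge0$ rational. Now apply Corollary~\ref{cor:tri}. To compute $\alpha$, run through the rationals $\alpha'\ge0$ and decide the first-order statement that $\rho(r)/r^{\alpha'}$ stays between two positive constants near $0$.
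\end{proof}

If $Z$ is unbounded, Theorem~\ref{thm:exp} applies in every ball centered at a zero. When oscillations persist, arithmetic enters. We call $\nu$ \emph{Diophantine} if there are $c,\tau>0$ with $|\ip{k}{\nu}|\ge c\|k\|^{-\tau}$ for all $k\in\Z^d\setminus\{0\}$. In that case there are $C,\beta>0$ such that $\{t\nu:0\le t\le T\}$ is $CT^{-\beta}$-dense in $(\R/2\pi\Z)^d$ for all $T\ge1$; see \cite{Dumas}. If $A$ has rational data, then the $\nu_j$ are algebraic and rationally independent, so $\nu$ is Diophantine by Liouville's inequality.

\begin{theorem}\label{thm:poly}
Let $A$ be semialgebraic. Suppose that $A$ has rational data or, more generally, that $\nu$ is Diophantine. For every bounded set $K\subseteq D$, there are $C,\beta>0$ such that
\[
d\big(x(t;x_0),\omega(x_0)\big)\le\|x(t;x_0)-e^{tL}\Pi(x_0)\|\le Ct^{-\beta}\qquad(x_0\in K,\ t>0).
\]
\end{theorem}

\begin{proof}
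Move the origin to a point of $Z\cap\ri\Omega$, and add to $A$ the normal cone of a ball $\cball(0;R)$ containing $K$. This changes neither $E$ nor $L$. We now have $D\subseteq\cball(0;R)$ and $E\cap\cball(0;r_0)\subseteq\Omega$ for some $r_0>0$. Write $x=x'+x''$ with $x'\in E$ and $x''\in E^\perp$. The positive constants $C,\beta_1,\beta_2,\dots$ below do not depend on the solution or on $N$.

By \eqref{eq:phase} and density, it suffices to bound $d(x(t;x_0),\Omega)$ for $x_0\in\dom A$. Let $N\ge2$ be an integer. On one of the $N$ consecutive intervals of length $2N$ in $[0,2N^2]$, the function $\|x\|^2$ decreases by at most $R^2/N$. Since $d(x(\cdot),\Omega)$ is nonincreasing, it is enough to prove that
\begin{equation}\label{eq:goal}
\|x(0)\|^2-\|x(2N)\|^2\le R^2/N\quad\Longrightarrow\quad d(x(0),\Omega)\le CN^{-\beta_0}
\end{equation}
for some $\beta_0>0$. Assume the left-hand inequality, and let $a:=x'(0)$.

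\emph{Step 1.} We estimate the component in $E$. If $v\in A(p)$ and $b\in\Omega$, then
\[
0\le\ip{p-b}{v+Lb}=\ip{p}{v}-\ip{b}{v'+Lp'} .
\]
Maximizing over $b\in E\cap\cball(0;r_0)$ gives
\begin{equation}\label{eq:tang}
r_0\|v'+Lp'\|\le\ip{p}{v}\qquad(v\in A(p)).
\end{equation}
With $(p,v)=(x,-\dot x)$, integration yields $\|x'(t)-e^{tL}a\|\le C/N$ on $[0,2N]$.

\emph{Step 2.} We introduce a comparison system in $E^\perp$. Let $\sigma:=r_0/(R+r_0)$. For $p\in D$,
\[
\sigma p''=\sigma p+(1-\sigma)(-r_0p'/R)\in D,
\]
and this point belongs to $\ri D$ if $p$ does. Hence $B:=A+N_{E^\perp}$ is maximally monotone and $\cl(\dom B)=D\cap E^\perp$. It is also semialgebraic, and $0\in B(0)$. Let $u$ be a Lipschitz solution of $\dot u\in-B(u)$. At almost every time there is $w\in A(u)$ with $w''=-\dot u$, and \eqref{eq:tang} gives
\begin{equation}\label{eq:w}
r_0\|w'\|\le-\ip{u}{\dot u}.
\end{equation}
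Suppose that $u(0)$ lies in an $\omega$-limit set of $B$. By Proposition~\ref{prop:DS}, $u$ is smooth and recurrent, with constant norm. Then $w'=0$, so $u$ also solves \eqref{eq:M}, and $u(0)\in\Omega\cap E^\perp=\{0\}$. Thus all solutions for $B$ tend to $0$, uniformly on $D\cap E^\perp$. By Theorem~\ref{thm:exp}, they all satisfy $\|u(t)\|\le Ct^{-\beta_1}$. (This is trivial if $D\cap E^\perp=\{0\}$.)

\emph{Step 3.} We estimate the component in $E^\perp$. By monotonicity and \eqref{eq:w},
\[
0\le\ip{x-u}{-\dot x-w}=-\ip{x}{\dot x}+\frac{d}{dt}\ip{x}{u}-\ip{x'}{w'}-\ip{u}{\dot u}\le-\ip{x}{\dot x}+\frac d{dt}\ip{x}{u}-\frac1\sigma\ip{u}{\dot u}.
\]
So $\frac12\|x\|^2-\ip{x}{u}+\frac1{2\sigma}\|u\|^2$ is nonincreasing. By density, this holds for every solution $u$ for $B$. Start $u$ at a time $t\in[0,N]$ from the point $\sigma x''(t)$, and compare the times $t$ and $t+N$. We obtain
\[
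\frac\sigma2\|x''(t)\|^2\le\frac{R^2}{2N}+CN^{-\beta_1}.
\]
Together with Step 1, this gives
\begin{equation}\label{eq:shadow}
\|x(t)-e^{tL}a\|\le CN^{-\beta_2}\qquad(0\le t\le N).
\end{equation}

\emph{Step 4.} For $b\in E$, let $\varphi(b):=\|b-J_A(b-Lb)\|$ and $\Psi(b):=\max_{g\in\Gamma}\varphi(gb)$. Both functions are Lipschitz and semialgebraic. Since $\varphi(b)=0$ means that $-Lb\in A(b)$, the zero set of $\Psi$ is $\Omega$.

Fix $t\in[0,N-1]$, and set $b:=e^{tL}a$, $p:=J_A(b-Lb)$, and $v:=b-Lb-p\in A(p)$. These vectors are bounded by a constant. Write \eqref{eq:int} on $[t,t+h]$ with $0<h\le1$, replace $x(s)$ by $e^{sL}a$ using \eqref{eq:shadow}, and expand to first order in $h$. The result is
\[
h\,\varphi(b)^2=h\ip{b-p}{Lb+v}\le C(N^{-\beta_2}+h^2).
\]
The choice $h=N^{-\beta_2/2}$ gives $\varphi(e^{tL}a)\le CN^{-\beta_2/4}$. Since $\nu$ is Diophantine, $\{e^{tL}:0\le t\le N-1\}$ is $CN^{-\beta_3}$-dense in $\Gamma$. Hence $\Psi(a)\le CN^{-\beta_4}$. The {\L}ojasiewicz inequality on $E\cap\cball(0;R)$ bounds $d(a,\Omega)$ by $CN^{-\beta_5}$, and \eqref{eq:goal} follows from \eqref{eq:shadow} at $t=0$.
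\end{proof}

\begin{example}[The arithmetic assumption is needed]
Let $\xi\in(0,1)$ be a Liouville number. On $\mathbb C^2$, let
\[
L(w_1,w_2):=(iw_1,i\xi w_2),\qquad H:=\{\operatorname{Re}(w_1+w_2)\le1\},\qquad A:=-L+N_H .
\]
By \eqref{eq:Omega}, $\Omega=\{|w_1|+|w_2|\le1\}$. For integers $0<p<q$, consider the curve
\[
x(t):=\frac{(e^{i\phi_1},e^{i\phi_2})}{1+\cos(1/q)},\qquad\phi_1:=t,\quad\phi_2:=\xi t+\pi/q .
\]
For $0\le t\le|q\xi-p|^{-1}$, the number $q\phi_2-p\phi_1=\pi+(q\xi-p)t$ is at distance more than $2$ from $2\pi\Z$. So one of the two phases is at distance at least $1/q$ from $2\pi\Z$, and $x(t)\in H$. During this time $x$ is a solution, and $d(x(t),\Omega)\ge1/(8q^2)$. Since $|q\xi-p|^{-1}$ can exceed any power of $q$, the conclusion of Theorem~\ref{thm:poly} fails.
\end{example}

\section{Limits of location under linear perturbations}\label{sec:und}

We return to \eqref{eq:DI}. We call a map \emph{piecewise linear} if it is continuous and is given by a rational matrix on each of finitely many rational polyhedral cones covering the space. Such a map is Lipschitz and semialgebraic, and it is maximally monotone if it is monotone.

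\begin{theorem}\label{thm:und}
Fix a rational $\varepsilon>0$. No algorithm decides, for a piecewise linear monotone map $A:\R^{25}\to\R^{25}$, whether the origin is asymptotically stable for
\[
\dot x(t)=\varepsilon x(t)-A(x(t)),
\]
or whether all $\omega$-limit sets equal $\{0\}$. This remains true if one is also given a polyhedral norm that does not increase along solutions.
\end{theorem}

\begin{proof}
By Hooper's theorem \cite{Hooper}, it is undecidable whether a Turing machine is \emph{immortal}, that is, whether it runs forever from some state and some infinite tape. The use of this theorem and the encoding in Step 1 follow \cite{BBKT}.

\emph{Step 1.} We encode the machine by affine maps. Number the states by integers $q$, and identify the tape symbols with the even digits in an even base $\beta$. Read each half of the tape, outward from the head, as the expansion of a number $\lambda_\pm\in[0,1]$; the scanned symbol is the first digit of $\lambda_+$. We work with the points $(2q+\lambda_-,\lambda_+,\eta)\in\R^3$, where $\eta\in[0,1]$ is auxiliary. For each state $q$ and each pair of first digits $s_\pm$ for which the machine has an instruction, the conditions $\beta\lambda_\pm\in[s_\pm,s_\pm+1]$ define a compact box. These boxes $Q_1,\dots,Q_N$ are pairwise disjoint.

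On $Q_i$, one step of the machine changes $q$ and applies to $\lambda_\pm$ a fixed sequence of operations $\lambda\mapsto\beta\lambda-s$ (remove a digit) and $\lambda\mapsto(s+\lambda)/\beta$ (insert a digit). Let it also send $\eta$ to $(\eta+2i-2)/(2N)$. We obtain invertible rational affine maps $g_i$ whose images $g_i(Q_i)$ are pairwise disjoint. Let $g:=g_i$ on $Q_i$.

The machine is immortal if and only if $g$ has an infinite forward orbit. One direction is the encoding. For the other, decode any $\lambda\in[0,1]$ by removing an even digit $s$ as long as $\beta\lambda\in[s,s+1]$ for some such $s$, and then padding with zeros. This decoding turns each application of $g$ into a step of the machine.

\emph{Step 2.} We realize $g$ by a continuous vector field on a union of polytopes. Let $K_i\subseteq\R^4$ be the cone over $\{1\}\times Q_i$, and let $M_i$ be the invertible linear map with $M_i(1,\zeta)=(1,g_i(\zeta))$. The first coordinate $m(\cdot)$ is preserved by $M_i$ and is positive on $K_i\setminus\{0\}$. On $(\R^4)^4$, consider the linear system
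\begin{equation}\label{eq:bern}
\begin{aligned}
\dot w_0&=-3w_0-w_1,&\qquad \dot w_1&=3w_0-w_1-2w_2,\\
\dot w_2&=2w_1+w_2-3w_3,& \dot w_3&=w_2+3w_3 .
\end{aligned}
\end{equation}
It has the solutions $w_s(t)=\binom3st^s(1-t)^{3-s}\xi$, which lead from $(\xi,0,0,0)$ to $(0,0,0,\xi)$ in unit time.

Write the points of $\R^{24}$ as $X=(a_k,b_k)_{k\in\Z/3\Z}$ with $a_k,b_k\in\R^4$. Let $P_{k,i}$ be the image of the polytope $\{w\in K_i^4:\sum_sm(w_s)=1\}$ under the injective linear map
\[
(a_k,b_k)=(w_0+w_1,\,w_1),\quad (a_{k+1},b_{k+1})=(M_i(w_2+w_3),\,-M_iw_2),\quad (a_{k+2},b_{k+2})=0 .
\]
This map carries \eqref{eq:bern} to a linear vector field on $P_{k,i}$. We check that these fields agree on overlaps. For $i\ne j$, a common point of $P_{k,i}$ and $P_{k,j}$ would have $a_k\in K_i\cap K_j=\{0\}$ and $a_{k+1}\in M_iK_i\cap M_jK_j=\{0\}$. This is impossible, since $m(a_k)+m(a_{k+1})=1$. Now let $X\in P_{k,i}\cap P_{k+1,j}$, with respective coordinates $w$ and $\tilde w$. Then $w_0=w_1=0$, $\tilde w_2=\tilde w_3=0$, and $-M_iw_2=\tilde w_1$. Applying $m$ gives $w_2=\tilde w_1=0$. Both fields therefore give $\dot b_{k+1}=3a_{k+1}$, with all other components zero. So we have a continuous field $G$ on $P:=\bigcup P_{k,i}$.

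We claim that $\dot X=G(X)$ has a solution staying in $P$ for all $t\ge0$ if and only if $g$ has an infinite orbit. Given an orbit $(\zeta_k)$, concatenate the above solutions of \eqref{eq:bern} with $\xi=(1,\zeta_k)$. Conversely, define a clock $P\to\R/3\Z$ by $k+\frac13\sum_ss\,m(w_s)$ on $P_{k,i}$. It is continuous by the description of the overlaps, and \eqref{eq:bern} shows that it has derivative $1$ along every solution in $P$. After a time shift, the clock equals $t$ modulo $3$. For $t\in[k,k+1]$ the solution then lies in a single $P_{k,i}$, because these compact sets are disjoint for fixed $k$. At time $k$ it has $w=((1,\zeta),0,0,0)$ with $\zeta\in Q_i$, and at time $k+1$ it has $a_{k+1}=(1,g(\zeta))$. This gives an infinite orbit.

\emph{Step 3.} We extend $G$ to a homogeneous field. Choose a rational cube $U=[-R,R]^{24}$ containing $P$ in its interior. Cut $U$ by the hyperplanes defining the $P_{k,i}$, and take the barycentric subdivision. In this rational triangulation, $P$ is a subcomplex, and every simplex with all vertices in $P$ lies in some $P_{k,i}$. At a vertex $X$, set
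\[
F(1,X):=\begin{cases}(0,G(X))&\text{if }X\in P,\\-(1,X)&\text{otherwise.}\end{cases}
\]
Extend $F$ linearly to the cone over each simplex. This defines $F$ on the cone $\mathcal C$ over $\{1\}\times U$, with $F=-\Id$ on its boundary. Put $F:=-\Id$ outside $\mathcal C$. Then $F$ is piecewise linear on $\R^{25}$, and $\mathcal C$ is invariant for $(\dot u,\dot X)=F(u,X)$. In $\mathcal C$ we have $\dot u\le0$, with equality exactly on the cone over $\{1\}\times P$. In particular, the norm $\max\{|u|,\|X\|_\infty/R\}$ does not increase along any solution.

If the machine is immortal, Step 2 gives a solution $(1,X(t))$, and none of its positive multiples tends to $0$. Conversely, suppose that some solution does not tend to $0$. Then it lies in $\mathcal C$, and $u$ decreases to a limit $u_\infty>0$. Its $\omega$-limit set contains a solution with $u\equiv u_\infty$. Dividing it by $u_\infty$ gives a solution of $\dot X=G(X)$ in $P$, so the machine is immortal.

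Finally, compute a rational Lipschitz constant $\Lambda$ of $F$, and let $A:=\varepsilon(\Id-F/\Lambda)$. This map is monotone, and $\varepsilon\Id-A=(\varepsilon/\Lambda)F$. All the steps are effective, which proves the theorem.
\end{proof}

\begin{remark}
In these examples a Lyapunov function is known, and so is the set where its derivative vanishes. What cannot be computed is the largest invariant subset appearing in LaSalle's principle. Thus the enclosures of \cite{DST} cannot be turned into an exact algorithm for \eqref{eq:DI}, whereas Theorem~\ref{thm:comp} provides one when $A-f$ is monotone.
\end{remark}

\section{Conclusion}

For a maximally monotone operator on $\R^n$, the three inclusions \eqref{eq:three} play the role of the resolvent on the imaginary axis. Their solutions locate the $\omega$-limit sets, and their error bound is equivalent to the rate of convergence to equilibria. For semialgebraic operators with rational data, this yields polynomial rates and decision procedures, and the latter do not survive a linear perturbation. We have not determined the best dependence on $n$ in Theorem~\ref{thm:rate}, or the optimal exponent in Theorem~\ref{thm:poly} when oscillations persist.

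\end{document}
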